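# A Short Proof of a Corrected Uniform Rate for Nadaraya-Watson Conditional Quantiles of Locally Stationary Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tinio (2026) stated the uniform rate $\sqrt{\log T/(Th\phi(h))}+h$ for a Nadaraya-Watson (NW) conditional quantile estimator, in a regression model with locally stationary, $\beta$-mixing functional covariates and i.i.d. errors independent of them. That statement is false under its printed assumptions. We give a short proof of the same rate, with the same uniformity, under four more conditions: a positive slope of the conditional distribution at the quantile, a doubling small ball function, and two conditions linking the bandwidth to the local stationarity and mixing exponents. The last three are conditions of the kind that the original argument uses without stating them. Counterexamples show that none of the four can be deleted. The proof compares the estimator with a weighted empirical distribution of i.i.d. uniform variables at two fixed levels. Mixing is needed only to count design points.

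**2020 Mathematics Subject Classifications:** 62G08, 62G20, 62M10, 62R10

**Key Words and Phrases:** Conditional quantile; Functional data analysis; Locally stationary time series; Nadaraya-Watson estimation; Uniform convergence

---

## 1. Introduction

Conditional quantiles describe the centre and the tails of a response given a covariate. A common way to estimate them is to invert a kernel estimate of the conditional cumulative distribution function (CDF). Such CDF estimates were studied in [1] for finite-dimensional covariates, and quantiles for dependent functional data were treated in [2]. Rates that are uniform in a functional covariate were obtained in [3] under entropy conditions. More recently, [4] derived uniform rates for local linear estimators under geometric mixing, with conditions on entropy and on joint small ball probabilities.

For nonstationary data, local stationarity [5] provides an asymptotic framework. NW regression in this framework was developed in [6]. It was extended to locally stationary functional time series (LSFTS) in [7], with rates uniform in time at a fixed covariate value. Bounds on the expected Wasserstein error of the conditional distribution estimate were given in [8]. Theorem 3.1 of [9] states a rate for the NW conditional quantile that is uniform in both time and the covariate. The only argument we know for it is the one in [9], which adapts that of [7]. It uses truncation, a covering with an auxiliary kernel, a variance bound for mixing sums, a Bernstein-type inequality, and separate computations of the bias and the denominator.

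This paper gives a simpler proof, but the statement must be corrected first. **As printed, Theorem 3.1 of [9] is false.** In Example 4.1 all its assumptions hold and the claimed rate is polynomial, yet the error is at least $1/\log T$ with probability tending to one. We prove its full conclusion under four additional conditions:

- (C1) a slope condition at the quantile;
- (C2) doubling of the small ball function;
- (C3) a bandwidth condition that is automatic when the local stationarity exponent satisfies $\rho\ge1$;
- (C4) a bandwidth condition weaker than one used in the proof in [9].

Deleting any one of them makes the statement false again.

The proof uses a feature of the model in [9]: the errors are i.i.d. and independent of the whole covariate array. Their probability integral transforms are therefore i.i.d. uniform given the design. A pathwise comparison traps the estimated quantile using two weighted averages of Bernoulli variables, and these variables do not depend on the time or covariate value at which we estimate. Hoeffding's inequality controls the averages once every neighbourhood contains enough design points. No truncation, covariance estimate or bias integral is needed.

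The ingredients are known. The conditional probability integral transform goes back to [10]. Trapping a sample quantile by two applications of Hoeffding's inequality is classical [11, Section 2.3.2]. Bounding the noise given the design, and counting design points separately, is the method of [12, 13] for local regression with independent data. Using $\beta$-mixing only to turn a random, design-dependent rate into a deterministic one appears in [14]. The independent block device is taken from [15]. Our contribution is their combination for this estimator, together with the corrected statement and the counterexamples.

Section 2 recalls the model and three standard inequalities. Section 3 defines the estimator, lists the assumptions and proves the theorem from two lemmas, which are proved in Appendix A. Section 4 contains the counterexamples, on which the proof does not depend. Section 5 concludes.

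**Notation.** We write $x_T\lesssim y_T$ if $x_T\le Cy_T$ with $C$ independent of $T$, of the time indices and of the points of the covariate space. We write $x_T\asymp y_T$ if this holds in both directions. "With high probability" (w.h.p.) means on an event whose probability tends to one. Throughout, $T$ is large, $\alpha\in(0,1)$ is fixed, and
$$n=Th\phi(h),\qquad \lambda_T=\sqrt{\frac{\log T}{n}} .$$

## 2. Preliminaries

### 2.1. Local stationarity

Let $(\mathscr H,d)$ be a semi-metric space, so that $d$ is symmetric, vanishes on the diagonal and obeys the triangle inequality. The model of [9] is
$$Y_{t,T}=m^\star\big(\tfrac tT,X_{t,T}\big)+\varepsilon_{t,T},\qquad t=1,\dots,T, \tag{2.1}$$
where the errors are i.i.d., centred, and independent of $\mathbf X=(X_{1,T},\dots,X_{T,T})$. We usually drop the subscript $T$. If $G$ is the CDF of the errors, the conditional CDF of $Y_t$ given $X_t=x$ is
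$$F_t^\star(y|x)=G\big(y-m^\star(\tfrac tT,x)\big).$$

**Definition 2.1.** *The array $\{X_{t,T}\}$ is locally stationary with exponent $\rho>0$ if, for each $u\in[0,1]$, there are a strictly stationary process $\{X_t(u)\}$ and positive variables $U_{t,T}(u)$ such that*
$$d\big(X_{t,T},X_t(u)\big)\le\Big(\Big|\frac tT-u\Big|+\frac1T\Big)U_{t,T}(u)\quad\text{a.s.},\qquad \mathbb E\big[U_{t,T}(u)^\rho\big]\le C_U,$$
*with $C_U<\infty$ independent of $u,t,T$.*

### 2.2. Small ball probability

Let $B(x,r)$ be the closed ball with centre $x$ and radius $r$. Its probability will be comparable to a function $\phi(r)$. We call $\phi$ *doubling* if, for some $C_\phi\ge1$,
$$\phi(2r)\le C_\phi\,\phi(r)\qquad\text{for all } r>0 .$$
The fractal-type functions $\phi(r)=\min(r,1)^\tau$ are examples. An *$r$-net* of a set $S$ is a subset whose balls of radius $r$ cover $S$.

### 2.3. Mixing condition and standard inequalities

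For $\sigma$-fields $\mathcal B,\mathcal C$, put $\beta(\mathcal B,\mathcal C)=\mathbb E\sup_{C\in\mathcal C}|\mathbb P(C|\mathcal B)-\mathbb P(C)|$. The coefficient $\beta(k)$ of an array is the supremum of this quantity over $t$ and $T$, where $\mathcal B$ is generated by the variables up to time $t$ and $\mathcal C$ by those from time $t+k$ onward. We use three facts.

**Independent blocks** [15]. Let $Z_1,\dots,Z_k$ be finitely valued functions of successive blocks of the array, separated by gaps of at least $\ell$. On every event, their joint law differs from the product of their laws by at most
$$(k-1)\beta(\ell). \tag{2.2}$$
Indeed, making $Z_j$ independent of $(Z_1,\dots,Z_{j-1})$ costs at most $\beta(\ell)$ in total variation, and the claim follows by induction.

**Hoeffding's inequality** [16, Theorem 2]. If $\xi_a$ are independent and centred, each with values in an interval of length one, then for real weights $w_a$ and $s>0$,
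$$\mathbb P\Big(\Big|\sum_a w_a\xi_a\Big|>s\Big)\le2\exp\Big(-\frac{2s^2}{\sum_a w_a^2}\Big). \tag{2.3}$$

**Chernoff's inequality** [17, Theorem 2.3]. If $Z$ is a sum of independent $[0,1]$-valued variables, then
$$\mathbb P\big(Z\le\tfrac12\mathbb EZ\big)\le\exp\big(-\tfrac18\mathbb EZ\big). \tag{2.4}$$

## 3. Consistency of the Nadaraya-Watson estimator

Given kernels $K_1,K_2,K_3$ and a bandwidth $h=h(T)$, set $H(z)=\int_{-\infty}^zK_3(v)\,\mathrm dv$ and
$$w_a(t,x)=K_1\Big(\frac{t-a}{Th}\Big)K_2\Big(\frac{d(x,X_a)}h\Big),\qquad W(t,x)=\sum_{a=1}^Tw_a(t,x).$$

**Definition 3.1.** *When $W(t,x)>0$, put $\omega_a(t,x)=w_a(t,x)/W(t,x)$. The NW estimators of the conditional CDF and quantile are*
$$\hat F_t(y|x)=\sum_{a=1}^T\omega_a(t,x)\,H\Big(\frac{y-Y_a}h\Big),\qquad \hat q_{\alpha,t}(x)=\inf\{y:\hat F_t(y|x)\ge\alpha\}.$$

The target is $q_{\alpha,t}(x)=\inf\{y:F^\star_t(y|x)\ge\alpha\}$.

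### 3.1. Assumptions

The first six assumptions are those of [9], with the same numbering.

**Assumption 3.1 (Local stationarity).** *The array $\{X_{t,T}\}$ is locally stationary with exponent $\rho$ and takes values in a compact set $S$.*

**Assumption 3.2 (Kernel functions).** *For $i=1,3$, $K_i$ is a symmetric Lipschitz probability density vanishing outside $[-C_i,C_i]$. The kernel $K_2$ is a Lipschitz probability density on $[0,\infty)$. It vanishes on $[1,\infty)$, and its derivative on $[0,1]$ lies between two negative constants. The function $H$ is strictly increasing where $0<H<1$.*

**Assumption 3.3 (Distribution function).** *There are constants $c_d,C_d>0$ and a function $f_1$ such that, for all $u\in[0,1]$, $x\in S$ and $r>0$,*
$$0<c_d\,\phi(r)f_1(x)\le\mathbb P\big(X_t(u)\in B(x,r)\big)\le C_d\,\phi(r)f_1(x).$$
*Near the origin, $\phi$ is absolutely continuous and tends to zero.*

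**Assumption 3.4 (Bandwidth).** *As $T\to\infty$, $h\to0$ and $\lambda_T\to0$.*

**Assumption 3.5 (Conditional CDF).** *For some $L<\infty$ and all arguments,*
$$|F_a^\star(y|x)-F_t^\star(y'|x')|\le L\Big(\frac{|a-t|}T+|y-y'|+d(x,x')\Big).$$

**Assumption 3.6 (Mixing condition).** *The array $\{(X_{t,T},\varepsilon_{t,T})\}$ satisfies $\beta(k)\le Ak^{-\gamma}$ for some $A>0$ and $\gamma>2$. Also $\sum_kk^\zeta\beta(k)^{1-2/p}<\infty$ for some $p>2$ and $\zeta>1-2/p$.*

Some wording in [9] has to be interpreted for its hypotheses to be satisfiable. We impose Assumption 3.3 at centres in $S$, since it cannot hold at every centre of a nontrivial normed space. We require $K_2$ to be Lipschitz only on $[0,\infty)$, and $H$ to increase strictly only where $0<H<1$. Remark 3.1 covers the alternative reading in which $H$ increases strictly on all of $\mathbb R$.

**Assumption 3.7 (Additional conditions).**

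- **(C1)** *There are $c_0,s_0>0$ such that $|F_t^\star(y|x)-\alpha|\ge c_0\min\{|y-q_{\alpha,t}(x)|,\,s_0\}$ for all $y,t,T$ and $x\in S$.*
- **(C2)** *The function $\phi$ is doubling.*
- **(C3)** $(Th)^\rho\phi(h)\to\infty$.
- **(C4)** $T\lambda_T^{2\gamma+2}\to0$.

Condition (C1) holds if the errors have a fixed density that is bounded away from zero near their $\alpha$-quantile. It has no counterpart in [9], where the passage from CDFs to quantiles uses a continuity argument that carries no rate. The other three conditions correspond to steps of the proof in [9].

Condition (C2) is equivalent to the condition $\int_0^r\phi\gtrsim r\phi(r)$ for small $r$, which is imposed in [7, Assumption 3.1]. To see this, let $\mu(r)\asymp\phi(r)$ be the probability of a ball with fixed centre. If $\int_0^1\mu(vr)\,\mathrm dv\ge c\mu(r)$, monotonicity gives $\mu((1-\frac c2)r)\ge\frac c2\mu(r)$, and iteration gives doubling. The converse is immediate. Moreover,
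$$\mathbb EK_2\big(d(x,X_t(u))/r\big)=-\int_0^1K_2'(v)\mu(vr)\,\mathrm dv\asymp\int_0^1\mu(vr)\,\mathrm dv .$$
So (C2) says that this expectation is of order $\phi(r)$, a property used at $r=h$ in the proof of Lemma 3.3 of [9].

Condition (C3) follows from Assumption 3.4 when $\rho\ge1$. The proof in [9] treats $\mathbb EU_{t,T}(u)$ as bounded, which is that case.

Finally, the proof of Lemma 3.1 of [9] asserts that $h^{-1}T\lambda_T^\gamma\tau_T^{\gamma+1}\to0$ for a truncation level $\tau_T\ge1$. This is hypothesis (R1) of [7], and it implies (C4).

### 3.2. Uniform convergence

Let $I_h=[C_1h,1-C_1h]$.

**Theorem 3.1.** *In model (2.1), suppose that Assumptions 3.1-3.6 and (C2)-(C4) hold. There is a constant $C$ such that, w.h.p., $W(t,x)>0$ and*
$$\big|F_t^\star\big(\hat q_{\alpha,t}(x)\,\big|\,x\big)-\alpha\big|\le C(\lambda_T+h)\qquad\text{for all }x\in S,\ \tfrac tT\in I_h. \tag{3.1}$$
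*If (C1) also holds, then*
$$\sup_{x\in S}\sup_{\frac tT\in I_h}\big|\hat q_{\alpha,t}(x)-q_{\alpha,t}(x)\big|=\mathcal O_{\mathbb P}\left(\sqrt{\frac{\log T}{Th\phi(h)}}+h\right). \tag{3.2}$$

*Proof.* By Assumption 3.5, $G$ is continuous. Hence
$$V_a=G(\varepsilon_a)=F_a^\star(Y_a|X_a),\qquad a=1,\dots,T,$$
are i.i.d. uniform on $[0,1]$ and independent of $\mathbf X$. We use two lemmas, which hold under the hypotheses of (3.1) and are proved in Appendix A. The first concerns the design alone, and the second is deduced from it.

**Lemma 3.1.** *There are constants $c>0$ and $D<\infty$, and nonrandom $\frac1T$-nets $S_T$ of $S$ with $|S_T|\lesssim T^D$, such that w.h.p. $W(t,x)\ge cn$ for all $x\in S_T$ and $\frac tT\in I_h$.*

**Lemma 3.2.** *There is a constant $M$ with the following property. For any nonrandom measurable functions $g_T:[0,1]\to[0,1]$, w.h.p. $W(t,x)>0$ and*
$$\Big|\sum_{a=1}^T\omega_a(t,x)\,g_T(V_a)-\mathbb Eg_T(V_1)\Big|\le M\lambda_T\qquad\text{for all }x\in S,\ \tfrac tT\in I_h .$$

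Put $\delta=(M+1)\lambda_T$ and $b=L(C_1+C_3+1)h$. Apply Lemma 3.2 to the indicators of $[0,\alpha-\delta]$ and $[0,\alpha+\delta]$. Then w.h.p., for all $x\in S$ and $\frac tT\in I_h$,
$$\sum_a\omega_a(t,x)\mathbf 1_{\{V_a\le\alpha-\delta\}}<\alpha<\sum_a\omega_a(t,x)\mathbf 1_{\{V_a\le\alpha+\delta\}}. \tag{3.3}$$

The rest of the argument is deterministic. Fix $t$ and $x$. An index $a$ with positive weight has $|a-t|/T\le C_1h$ and $d(x,X_a)\le h$. For such an index, Assumption 3.5 gives
$$\big|F_a^\star(y\pm C_3h\,|X_a)-F_t^\star(y|x)\big|\le b\qquad\text{for all }y .$$
This has two consequences.

(i) Suppose $F_t^\star(y|x)>\alpha+\delta+b$. If $V_a\le\alpha+\delta$, then $F_a^\star(Y_a|X_a)<F_a^\star(y-C_3h|X_a)$. So $Y_a<y-C_3h$ and $H((y-Y_a)/h)=1$. The right inequality in (3.3) gives $\hat F_t(y|x)>\alpha$.

(ii) Suppose $F_t^\star(y|x)\le\alpha-\delta-b$. If $H((y-Y_a)/h)>0$, then $Y_a\le y+C_3h$. So $V_a\le F_a^\star(y+C_3h|X_a)\le\alpha-\delta$. The left inequality in (3.3) gives $\hat F_t(y|x)<\alpha$.

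Since $\hat F_t(\cdot|x)$ is a continuous CDF, $\hat q=\hat q_{\alpha,t}(x)$ is finite and $\hat F_t(\hat q|x)=\alpha$. Neither (i) nor (ii) can therefore apply at $y=\hat q$, which means that
$$|F_t^\star(\hat q|x)-\alpha|\le\delta+b .$$
This is (3.1). Under (C1), once $\delta+b<c_0s_0$, it gives $|\hat q-q_{\alpha,t}(x)|\le(\delta+b)/c_0$, and (3.2) follows. $\square$

**Remark 3.1.** The theorem also holds for any density $K_3$ with a finite first absolute moment, including the Gaussian kernel used in the experiments of [9]. Let $Z$ have density $K_3$, and take
$$b=L(C_1+1)h,\qquad \delta=(M+1)\lambda_T+Lh\,\mathbb E|Z|,\qquad g_\pm(v)=\mathbb P\big(v\pm Lh|Z|\le\alpha\pm\delta\big).$$
Then $\mathbb Eg_+(V_1)\ge\alpha+(M+1)\lambda_T$ and $\mathbb Eg_-(V_1)\le\alpha-(M+1)\lambda_T$. So (3.3) holds with $g_\pm(V_a)$ in place of the indicators. Write $H((y-Y_a)/h)=\int\mathbf 1_{\{Y_a\le y-hz\}}K_3(z)\,\mathrm dz$ and argue for each $z$ as above. This quantity is at least $g_+(V_a)$ in case (i) and at most $g_-(V_a)$ in case (ii). The remainder of the proof is unchanged.

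## 4. Counterexamples

**Proposition 4.1.** *For each of (C1)-(C4), there is a model of the form (2.1) that satisfies Assumptions 3.1-3.6 and the other three conditions, and for which (3.2) fails.*

The four examples below prove this. In each of them $m^\star=0$, $\alpha=\frac12$, $\gamma=3$ (with $p=8$, $\zeta=1$), and the kernels are any that satisfy Assumption 3.2. Unless stated otherwise:

- the errors are standard normal, so that Assumption 3.5 and (C1) hold;
- $X_{t,T}=X_t(u)=X_t$ is stationary, so that we may take $\rho=1$;
- $S=[0,1]^2$ with the maximum norm, $f_1=1$ and $\phi(r)=\min(r,1)^2$.

The square is isometric to a set of affine curves in $C[0,1]$. Any density on it that is bounded above and away from zero satisfies Assumption 3.3.

In the last three examples $W(t,x)$ vanishes at some point, so the estimator is undefined there. With the convention $0/0=0$, it equals $+\infty$.

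**Example 4.1 (without (C1)).** Let the $X_t$ be i.i.d. uniform, and let $h=T^{-1/5}$. Then $\lambda_T=T^{-1/5}\sqrt{\log T}$, and (C2)-(C4) hold. Give the errors a density proportional to $\exp(-s^2-s^{-2})$. Their CDF is Lipschitz and strictly increasing, with median $0$.

Put $\eta=1/\log T$. Then
$$\mathbb P\Big(\min_{a\le T}|\varepsilon_a|\le2\eta\Big)\lesssim T\exp\big(-\tfrac14\log^2T\big)\to0 .$$
Outside this event, and once $C_3h\le\eta$, every $\hat F_t(\cdot|x)$ is constant on $[-\eta,\eta]$. The infimum defining $\hat q_{1/2,t}(x)$ then cannot lie in $(-\eta,\eta]$. Thus w.h.p. the error is at least $1/\log T$ at every point, contradicting (3.2). In particular, Theorem 3.1 of [9] is false as printed.

**Example 4.2 (without (C2)).** Let $S$ be a product of circles with their geodesic metrics, containing $N_k$ circles of diameter $2^{-k}$ for each $k\ge1$. Equip it with the maximum metric. This space is compact, so it embeds isometrically in $C[0,1]$. Let the $X_t$ be i.i.d. with the product uniform law. Every ball of radius $r$ has probability
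$$\phi(r)=\prod_{k\ge1}\min(1,2^kr)^{N_k}.$$
This function is increasing in the weak sense, locally Lipschitz on $(0,\infty)$, and tends to zero at the origin. So Assumption 3.3 holds.

The value $\phi(2^{-k})$ depends only on $N_1,\dots,N_{k-1}$. We can therefore choose $N_1<N_2<\cdots$ with $N_k\ge(2^{-k}\phi(2^{-k}))^{-2}$. Set $h=2^{-k}$ for $N_k\le T<N_{k+1}$. Then $n\ge\sqrt T$, which gives Assumption 3.4, (C3) and (C4).

When $T=N_k$, choose $x$ so that, for each $a\le T$, it is antipodal to $X_a$ in the $a$-th circle of diameter $2^{-k}$. Then $d(x,X_a)\ge h$ for all $a$. Hence $W(t,x)=0$ for every $t$.

**Example 4.3 (without (C3)).** Let $X_t(u)=Z_t$ be i.i.d. uniform on the square, and let $h=T^{-1/5}$. For large $T$, put $X_{t,T}=Z_t+(2h,0)$ if $\|Z_t\|\le h$, and $X_{t,T}=Z_t$ otherwise. Definition 2.1 holds with
$$U_{t,T}(u)=1+2Th\,\mathbf 1_{\{\|Z_t\|\le h\}}\qquad\text{and}\qquad\rho=\tfrac12,$$
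because $(Th)^{1/2}h^2=1$. Conditions (C2) and (C4) hold as in Example 4.1. No covariate lies in $B(0,h)$, so $W(t,0)=0$ for every $t$.

**Example 4.4 (without (C4)).** We make the visits to small balls around the origin occur in long clusters, in the spirit of the slowly refreshed Markov chains of [18]. For $j\ge1$, let $(I_t^j)_t$ be independent stationary chains on $\{0,1\}$. At each step, chain $j$ is redrawn from the Bernoulli$(4^{-j})$ law with probability $2^{-j/2}$, and is otherwise unchanged.

Let $J_t$ be the largest $j$ with $I_t^j=1$, or $0$ if there is none. It is a.s. finite. Put $X_t=2^{-J_t}Z_t$, where the $Z_t$ are i.i.d. uniform on $\{z\in S:\|z\|>\frac12\}$ and independent of the chains. Since $\frac23 4^{-j}\le\mathbb P(J_t=j)\le4^{-j}$, the density of $X_t$ is bounded above and away from zero.

Chain $j$ has mixing coefficient at most $2\cdot4^{-j}\exp(-k2^{-j/2})\lesssim2^{-j/2}k^{-3}$. The $\beta$-coefficients of a family of independent processes are at most the sums of the individual ones [19, Section 5]. Hence $\beta(k)\lesssim k^{-3}$.

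Take $h=T^{-3/10}$, so that $n=T^{1/10}$ and Assumption 3.4 holds, and let $t=\lfloor T/2\rfloor$. If $W(t,0)>0$, some chain with $2^{-j}<2h$ takes the value $1$ within $C_1Th$ steps of $t$. It either starts that window at $1$ or is redrawn to $1$ during it. Therefore
$$\mathbb P\big(W(t,0)>0\big)\lesssim\sum_{j:\,2^{-j}<2h}4^{-j}\big(1+Th\,2^{-j/2}\big)\lesssim h^2+Th^{7/2}\to0 .$$

## 5. Conclusion

In the model of [9], under its assumptions and (C1)-(C4), the NW conditional quantile converges at the stated rate, uniformly in the covariate and in interior time. The proof consists of a count of design points, a conditional Hoeffding bound and a pathwise comparison.

None of the four added conditions can be deleted, although we do not claim that they are the weakest possible. Condition (C2) excludes exponentially small ball probabilities. The argument also relies on the independence of the errors from the entire covariate array in (2.1), so it does not cover covariates built from past responses.

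## A. Proofs of the main results

### A.1. Proof of Lemma 3.1

*Proof.* **Step 1. Balls and the net.** For $x,x'\in S$, Assumption 3.3 gives
$$c_df_1(x')\,\mathbb P\big(X_t(u)\in B(x,r)\big)\le C_df_1(x).$$
Letting $r\to\infty$ shows that $f_1$ is bounded away from zero on $S$. Hence $\mathbb P(X_t(u)\in B(x,r))\gtrsim\phi(r)$ uniformly. In particular $\phi$ is bounded, and so $Th\to\infty$.

The upper bound in Assumption 3.3 shows that $\phi$ is bounded away from zero on $[1,2]$. Iterating (C2) then gives $\phi(r)\gtrsim r^D$ for $r\le1$, with $D=\log_2C_\phi$.

Points of $S$ at mutual distances greater than $1/T$ are centres of disjoint balls of radius $1/(2T)$, each of probability $\gtrsim T^{-D}$. So there are $\lesssim T^D$ of them. A maximal such set is the required net $S_T$.

Next, Definition 2.1 with $u=a/T$ and Markov's inequality give
$$\mathbb P\big(X_{a,T}\in B(x,\tfrac h2)\big)\ge\mathbb P\big(X_a(\tfrac aT)\in B(x,\tfrac h4)\big)-C_U\Big(\frac4{Th}\Big)^\rho\ge c_1\phi(h) \tag{A.1}$$
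for some $c_1>0$ and all $a$ and $x\in S$. The last inequality uses (C2) and (C3).

**Step 2. Counting.** Choose $\kappa>0$ and $-C_1<s_1<s_2<C_1$ such that $K_1\ge\kappa$ on $[s_1,s_2]$ and $K_2\ge\kappa$ on $[0,\frac12]$. For $\frac tT\in I_h$, let $\mathcal J_t$ be the set of integers $a$ with $(t-a)/(Th)\in[s_1,s_2]$. It is an interval contained in $\{1,\dots,T\}$.

Let $\ell=\lceil n/(Q\log T)\rceil$, where the constant $Q$ is fixed below. Assumption 3.4 gives $\ell\le2n/(Q\log T)$, and $\ell=o(Th)$ because $\phi$ is bounded. Cut $\{1,\dots,T\}$ into consecutive blocks of length $\ell$, discard any remainder, and keep every second block. Each $\mathcal J_t$ contains at least $c_2Th/\ell$ of the kept blocks, where $c_2=(s_2-s_1)/3$.

Let $N(t,x)$ count the indices $a$ in these blocks for which $X_a\in B(x,h/2)$. Then
$$W(t,x)\ge\kappa^2N(t,x).$$
The variable $N(t,x)/\ell$ is a sum of $[0,1]$-valued terms, one for each block. By (A.1), its mean is at least
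$$\frac{c_1c_2\,n}\ell\ge\frac{c_1c_2Q}2\log T=8(D+2)\log T,$$
where we now fix $Q=16(D+2)/(c_1c_2)$.

If the kept blocks were independent, (2.4) would give $\mathbb P(N(t,x)<c_1c_2n/2)\le T^{-D-2}$. A union bound over the $\lesssim T^{D+1}$ pairs $(t,x)$ with $x\in S_T$ would then give a total failure probability $\lesssim1/T$.

To remove the independence, apply (2.2) once, to the vectors recording each kept block's counts for all $x\in S_T$. The failure probability increases by at most
$$\frac T\ell\,\beta(\ell)\le AT\ell^{-\gamma-1}\lesssim T\lambda_T^{2\gamma+2},$$
which tends to zero by (C4). The lemma follows with $c=\kappa^2c_1c_2/2$. $\square$

### A.2. Proof of Lemma 3.2

*Proof.* Put
$$\xi_a=g_T(V_a)-\mathbb Eg_T(V_1),\qquad R(t,x)=\sum_aw_a(t,x)\xi_a,\qquad \bar K=\|K_1\|_\infty\|K_2\|_\infty .$$
Condition on a design $\mathbf X$ for which the conclusion of Lemma 3.1 holds. The weights are then fixed, the $\xi_a$ are still i.i.d. and centred, and $\sum_aw_a^2\le\bar KW$. For $x'\in S_T$ and $\frac tT\in I_h$, inequality (2.3) and the identity $n\lambda_T^2=\log T$ give
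$$\mathbb P\big(|R(t,x')|>M_0\lambda_TW(t,x')\,\big|\,\mathbf X\big)\le2\exp\Big(-\frac{2M_0^2\lambda_T^2W(t,x')}{\bar K}\Big)\le2T^{-2cM_0^2/\bar K}.$$
Choose $M_0$ so that $2cM_0^2/\bar K=D+2$. By a union bound, w.h.p. we have both $W(t,x')\ge cn$ and $|R(t,x')|\le M_0\lambda_TW(t,x')$ for all these pairs.

Now take any $x\in S$, and choose $x'\in S_T$ with $d(x,x')\le1/T$. At most $2C_1Th+1$ indices have a nonzero time weight. Since $K_2$ is Lipschitz, each corresponding $w_a$ changes by $\lesssim1/(Th)$ when $x'$ is replaced by $x$. So, for a constant $C_4$,
$$\sum_a|w_a(t,x)-w_a(t,x')|\le C_4 .$$
Because $n\to\infty$, it follows that $W(t,x)\ge W(t,x')/2\ge cn/2>0$. Using $|\xi_a|\le1$ and $1/n=o(\lambda_T)$, we obtain
$$\frac{|R(t,x)|}{W(t,x)}\le\frac{2\big(|R(t,x')|+C_4\big)}{W(t,x')}\le2M_0\lambda_T+\frac{2C_4}{cn}\le(2M_0+1)\lambda_T .$$
This proves the lemma with $M=2M_0+1$. $\square$
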